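# On the Undecidability of Approximate Diagnosability of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate diagnosability asks whether visits to a set of faulty states can be detected, with bounded delay and prescribed accuracy, from the quantized outputs of a system with unknown inputs. De Santis, Pola and Di Benedetto proposed to check it on a symbolic model when the system is incrementally stable. We show that no algorithm can check it, even for stable linear systems with rational data. For one fixed second-order plant with one output, where only a finite input set varies, the problem is $\Sigma^0_2$-complete. It stays $\Sigma^0_2$-hard under the promise that the plant is either exactly diagnosable or not diagnosable at a prescribed coarse accuracy. For finite input and initial sets, polyhedral faulty sets, and poles equal to $0$ or to reciprocals of integers, we locate the boundary: the problem is decidable for the matrices annihilated by a given polynomial if and only if that polynomial has at most one nonzero root, counted with multiplicity. For inputs ranging in a box, the problem at one exact accuracy is undecidable already when $A^2=0$, if the dimension is not bounded.

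**keywords:** approximate diagnosability, quantized systems, linear systems, symbolic models, undecidability.

## I. Introduction

A fault detector can be designed only if the measurements reveal faults in time. For discrete-event systems this requirement is called diagnosability [2]. It can be checked in polynomial time for finite automata [3], is PSPACE-complete for succinctly described ones [4], and is undecidable for pushdown systems [5].

De Santis, Pola and Di Benedetto [1] introduced an approximate version for nonlinear systems with unknown inputs and quantized outputs. Under incremental stability, they relate it to diagnosability of a finite symbolic model (their Theorem 1) and state an exponential complexity bound (their Theorem 2). Later work models measurement errors by a distance, and uses abstractions [6] or barrier certificates [7]. Left invertibility and output observability of quantized linear systems with finitely many inputs are studied in [8], [9].

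The closest negative results known to us concern other problems. Reachability in linear systems is undecidable when the input set is a finite union of affine subspaces [10]. That reduction uses unbounded inputs and matrices that are not asymptotically stable. Comparison of discounted-sum automata is undecidable when the discount factor varies with the transition, and decidable when each automaton has one integral factor [11]. To our knowledge, no undecidability result was available for approximate diagnosability.

In this paper we ask how far the method of [1] can be improved, and prove the following.

- With finitely many inputs, the problem is $\Sigma^0_2$-complete for a fixed contracting linear plant of order two, the least order allowed in [1]. The gap in accuracy can be made arbitrarily large. No algorithm gives the right answer even in the limit of an infinite refinement, and the delay has no computable bound (Theorem 1).
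- With finite input and initial sets, polyhedral faulty sets, and poles in $\{0,1/2,1/3,\dots\}$, the problem is decidable for one nonzero pole and undecidable for two, equal or not, counted in the minimal polynomial (Theorem 2).
- With a box of inputs, the problem at one exact accuracy is undecidable for finite impulse responses, in unbounded dimension (Theorem 3).

These results conflict with Theorems 1 and 2 of [1]. We explain the conflict by a counterexample to both parts of the former.

The plants below have no switching and no state constraints. The computation is forced on *two* trajectories by the requirement that their quantized outputs agree. Comparing two copies of a plant is classical [3]. We also borrow the ideas that doubling positions destroys decidability of automata-theoretic questions [12], that clocks of different rates simulate counters [13], and that tapes and case distinctions have affine and mixed-integer encodings [14], [15].

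Section II fixes notation and recalls the results we use. Section III defines the problem. Section IV proves the theorems, and Section V discusses their scope.

## II. Notation and preliminary definitions

We write $[a;b]=[a,b]\cap\mathbb Z$. Subscripts denote coordinates, $e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the infinity norm. The set $\mathcal B_\rho(\mathcal F)$ is the union of the closed balls of radius $\rho$ centered in $\mathcal F$. The quantizer with parameter $\eta$ reports, in each coordinate, the *cell* $[(2k-1)\eta,(2k+1)\eta[$, $k\in\mathbb Z$, containing it. All our constructions use $\eta=1/2$.

A *queue machine* has a deterministic finite control and an alphabet $[1;g]$. Each move removes the first symbol of a queue and appends at most two symbols. The machine *accepts* $N\ge1$ if it empties the initial queue $1^N$. We use the following known facts.

**(K1)** From a Turing machine one can compute a queue machine accepting exactly the positive integers on which it halts. The queue stores the tape cyclically, with an end marker, and is erased on halting; see [16].

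**(K2)** Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete. A set whose characteristic function is the pointwise limit of a computable sequence is not $\Sigma^0_2$-hard [17].

**(K3)** Halting of two-counter machines started with zero counters is undecidable [18].

**(K4)** It is undecidable whether a Turing machine is *immortal*, that is, runs forever from some state and some possibly infinite tape content [19].

**(K5)** Let $\varphi(N)$ be a monadic second-order (MSO) sentence on finite words that may also contain predicates $|X|\le N$, in positive positions only. It is decidable whether some $N$ makes $\varphi(N)$ true on all words [20, Theorem 2.1].

## III. Linear systems and approximate diagnosability

We consider
$$
\Sigma:\quad x(t+1)=Ax(t)+Bu(t),\qquad y(t)=[\,I_p\ \ 0\,]x(t),
$$
with $x(t)\in\mathbb R^n$, $p<n$, $x(0)\in\mathcal X_0$ and $u(t)\in U$. The sets $\mathcal X_0$ and $U$ are compact, $0\in U$, and $A$ is Schur stable. Some norm is then contracted by $A$, and the associated distance is an incremental Lyapunov function. Thus all assumptions of [1] hold.

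Only the quantized output is observed. Two trajectories are *indistinguishable* on $[0;s]$ if their quantized outputs agree there.

**Definition 1** ([1]). Let $\rho\ge0$ and $\mathcal F\cap\mathcal X_0=\varnothing$. System $\Sigma$ is *$(\rho,\mathcal F)$-diagnosable* if there are a delay $\Delta\in\mathbb N$ and a map $\mathcal D$ from finite quantized output trajectories to $\{0,1\}$, equal to $0$ at time $0$, such that along every trajectory:

- if $\mathcal F$ is first visited at time $t$, then $\mathcal D=1$ at time $t+\Delta$;
- if $\mathcal D=1$ for the first time at $s$, then $\mathcal B_\rho(\mathcal F)$ is visited during $[\max\{s-\Delta,0\};s]$.

**Proposition 1.** System $\Sigma$ is $(\rho,\mathcal F)$-diagnosable with delay $\Delta$ if and only if the following holds. For every trajectory $x$ on $[0;t+\Delta]$ that first visits $\mathcal F$ at $t$, there is $s\in[1;t+\Delta]$ such that every trajectory indistinguishable from $x$ on $[0;s]$ visits $\mathcal B_\rho(\mathcal F)$ during $[\max\{s-\Delta,0\};s]$.

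*Proof.* Given $\mathcal D$, let $s$ be its first alarm along $x$. Conversely, let $\mathcal D=1$ exactly when the observation has a prefix on some $[0;s]$, $s\ge1$, for which all compatible trajectories make such a visit. ∎

**Remark 1.** Both parts of [1, Theorem 1] fail. Take $U=\{0\}$, $p=1$, and
$$
Ax=(x_2/2,\,0,\,-x_3/2),\quad \mathcal X_0=\{(0,a,0),(0,b,-400)\},\quad \mathcal F=\{x_3\ge100\}.
$$
With Lyapunov function $\|x-x'\|$, the parameters $\eta=\mu=1/2$ and $\varepsilon=3$ meet the hypotheses of that theorem. Its symbolic model rounds the state to $\mathbb Z^3$ at every step. In the plant and in the model, the first trajectory has $x_3\equiv0$, the second has $x_3(1)=200$, and the outputs can differ only at time $1$.

- For $(a,b)=(2.4,2.6)$, the model outputs $1$ and $2$, so it is exactly diagnosable. Part i) then asserts diagnosability of the plant for all $\rho>6$. But the true outputs $1.2$ and $1.3$ share a cell, so this fails for $\rho<100$.
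- For $(a,b)=(0.6,1.2)$, the true outputs $0.3$ and $0.6$ lie in different cells, so the plant is exactly diagnosable. Part ii) then asserts diagnosability of the model with accuracy $6.5$. But the two runs of the model have identical outputs.

The reason is that approximate bisimulation does not preserve equality of quantized outputs.

## IV. Limits to checking approximate diagnosability

Subsection IV-A embeds a class of programs into linear systems. Subsection IV-B gives the main result, Subsection IV-C examines the role of the poles, and Subsection IV-D treats convex input sets.

### A. Programs and pairs of trajectories

For rationals $0<\nu\le\lambda<1$, put $c=(1-\lambda)/2$ and
$$
A=A_p(\lambda,\nu)=\begin{bmatrix}\lambda I_p&cI_p\\0&\nu I_p\end{bmatrix}.
$$
Then $\|A\|=(1+\lambda)/2<1$. Coordinates $j$ and $p+j$ form the $j$-th *block*.

**Definition 2.** A *program* $G$ for $A$ is a finite directed graph, possibly with loops, with a root $q_0$ that has no incoming edge. Every other vertex $q$ has an *increment* $a_q\in\mathbb Q^{2p}$ and a set of *guards* $\Gamma_q\subseteq[1;p]\times\{+,-\}$, and may be *marked*. The root is unmarked and has no guards.

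A path $q(0)=q_0,q(1),\dots,q(T)$ determines
$$
v(0)=0,\qquad v(t)=Av(t-1)+a_{q(t)}.
$$
It is a *run* if $\sigma v_j(t)\ge0$ for all $t$ and all $(j,\sigma)\in\Gamma_{q(t)}$. We denote by $\theta(G)$ the supremum of $T-t$ over all runs whose first marked vertex is $q(t)$. If no run visits a marked vertex, $\theta(G)=-1$.

We will describe programs as nondeterministic finite controls that choose increments and guards. Storing the last choice in the control state gives a graph as above. Using both guards on a coordinate tests it for zero.

**Proposition 2.** Let $\rho\ge5/c$ be rational, $B=I$, $\eta=1/2$, and
$$
\mathcal X_0=\{0,-\rho e_{p+1}\},\qquad \mathcal F=\{x: x_{p+1}\ge1\}.
$$
From a program $G$ one can compute a finite set $U\subset\mathbb Q^{2p}$ containing $0$ with the following property. For every $\rho'\in[0,\rho]$, system $\Sigma$ is $(\rho',\mathcal F)$-diagnosable with delay $\Delta$ if and only if $\Delta>\theta(G)$.

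*Proof.* Guards are homogeneous, so we may scale the increments until $\|a_q\|\le(1-\|A\|)/4$. Then $\|v(t)\|\le1/4$ along every path.

Number the vertices by distinct positive integers $\iota(q)$, with $\iota(q_0)=1$. Let $\chi_q=1$ if $q$ is marked and $\chi_q=0$ otherwise. For integers $\ell_q$ to be chosen, with $\ell_{q_0}=0$, define
$$
P_q^+=\ell_qe_1-\tfrac12\sum_{(j,+)\in\Gamma_q}e_j+2\chi_qe_{p+1},
$$
$$
P_q^-=\ell_qe_1-\tfrac12\sum_{(j,-)\in\Gamma_q}e_j-\rho\,\iota(q)e_{p+1}.
$$
The set $U$ consists of $0$ and, for every edge $(r,r')$ and sign $\sigma$, the vector
$$
u^\sigma_{rr'}=P^\sigma_{r'}-AP^\sigma_r+\sigma a_{r'}.
$$
Each path gives two trajectories
$$
x^\pm(t)=P^\pm_{q(t)}\pm v(t). \tag{1}
$$

A guard $(j,\sigma)$ places the $j$-th output of $P^\sigma_q$ on the lower endpoint of a cell. Without that guard, the output is at the center of the same cell. Hence $x^\sigma_j(t)$ lies in this cell unless the guard is present and violated. The two guards on a coordinate cannot both be violated. Therefore $x^+$ and $x^-$ are indistinguishable exactly when the path is a run.

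*Claim.* For suitable $\ell_q$, every pair of distinct indistinguishable trajectories has the form (1).

Put $\delta_q=P_q^+-P_q^-$, which does not depend on the $\ell_q$. For $\|v\|\le1/4$, direct substitution gives
$$
\big|(A(\delta_q+2v))_1-c\rho\,\iota(q)\big|\le\tfrac32,\qquad
\big|(u^+_{rr'}-u^-_{rr'})_1+c\rho\,\iota(r)\big|\le2. \tag{2}
$$
Let $M$, independent of the $\ell_q$, bound all the numbers $|(A(\delta_q+2v))_1|$ and $|(u^\sigma_{rr'})_1-(\ell_{r'}-\lambda\ell_r)|$.

The expressions $\ell_{r'}-\lambda\ell_r$, one per edge, are distinct nonzero linear forms in the variables $\ell_q$, $q\ne q_0$. Choose an integer point where their values are distinct and nonzero. Multiply it by a large integer, so that these values and $0$ are pairwise more than $3M+1$ apart.

Now consider two states that are either equal (put $\kappa=0$) or of the form $P_q^++v$ and $P_q^--v$ (put $\kappa=1$). Suppose that their successors have the same quantized output, so their first coordinates differ by less than $1$. By the choice of the $\ell_q$, the two inputs are both $0$ or belong to one edge $(r,r')$.

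Their difference is therefore $\epsilon(u^+_{rr'}-u^-_{rr'})$ with $\epsilon\in\{-1,0,1\}$, where $\epsilon=0$ covers equal inputs. By (2), the first coordinates of the successors differ by
$$
c\rho\,\big(\kappa\,\iota(q)-\epsilon\,\iota(r)\big)
$$
up to an error of at most $7/2$. Since $c\rho\ge5$, the integer in parentheses is zero.

If $\kappa=0$, then $\epsilon=0$ and the states remain equal. If $\kappa=1$, then $\epsilon=1$ and $r=q$, so the pair follows an edge leaving $q$, as in (1). Since $\mathcal X_0=\{P^+_{q_0},P^-_{q_0}\}$, induction proves the claim.

Finally, $x^+(t)\in\mathcal F$ exactly when $q(t)$ is marked, while $x^-$ never enters $\mathcal B_\rho(\mathcal F)$. If $\Delta\le\theta(G)$, some pair (1) violates the condition of Proposition 1. If $\Delta>\theta(G)$, a trajectory first visiting $\mathcal F$ at $t$ is the only one compatible with its observations on $[0;t+\Delta]$. The condition then holds with $s=t+\Delta$. ∎

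When $\nu<\lambda$, we use in each block the coordinates $(\xi,\zeta)$ given by
$$
v_j=\xi-\zeta,\qquad v_{p+j}=(\lambda-\nu)\zeta/c.
$$
A step multiplies $\xi$ by $\lambda$ and $\zeta$ by $\nu$, then adds arbitrary chosen rational increments. The guards are $\xi\ge\zeta$ and $\xi\le\zeta$.

### B. Main result

For $\nu=\lambda^2$, the equation $\xi=\zeta$ will compare the digit in position $2k$ of one sequence with the digit in position $k$ of another. We first show that this comparison can verify a queue computation.

Fix a queue machine with alphabet $[1;g]$. Let $\mathcal L$ be the regular language of words $(\alpha_0,\beta_0)(\alpha_1,\beta_1)\cdots$ of the form
$$
(0,0)^N(0,1)^{N'}\,b_1\cdots b_h,\qquad N,N',h\ge1,
$$
where each $b_i$ is a two-letter word $(\alpha,\beta)(0,\beta')$ of one of two kinds:

- an *idle* word $(0,0)(0,0)$;
- a *move*, where $\alpha\ne0$ and $\beta\beta'$ is the word appended on reading $\alpha$ in the current control state, padded with zeros.

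The word $b_1$ must be a move. The control state starts at its initial value and is updated at each move. We call $N$ the *parameter*. A word, extended by zeros, is *balanced* if $\alpha_{2k}=\beta_k$ and $\alpha_{2k+1}=0$ for all $k$.

**Proposition 3.** The machine accepts $N$ if and only if $\mathcal L$ contains a balanced word with parameter $N$.

*Proof.* In a balanced word, the first nonzero $\beta$ has index $N$ and the first nonzero $\alpha$ has index $N+N'$. Hence $N'=N$. The nonzero $\alpha$'s spell the same word as the nonzero $\beta$'s, namely $1^N$ followed by everything appended. A symbol written at position $k$ is read at position $2k$, in a later move. Thus the moves form the computation from $1^N$, and every symbol written is read. The queue is emptied.

Conversely, start with $(0,0)^N(0,1)^N$. For $k=N,N+1,\dots$, put $\alpha_{2k}=\beta_k$ and fill positions $2k,2k+1$ with the corresponding move or idle word. This follows the computation of the machine. If the queue is emptied, all later words are idle, and truncation gives a balanced word of $\mathcal L$. ∎

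**Theorem 1.** Fix a rational $\rho\ge20$, let $\eta=1/2$, and consider
$$
x(t+1)=\begin{bmatrix}1/2&1/4\\0&1/4\end{bmatrix}x(t)+u(t),\qquad y(t)=x_1(t),
$$
with $\mathcal X_0=\{(0,0),(0,-\rho)\}$ and $\mathcal F=\{x_2\ge1\}$. An instance is a finite set $U\subset\mathbb Q^2$ containing $0$. Call it *good* if the system is $(0,\mathcal F)$-diagnosable, and *bad* if it is not $(\rho,\mathcal F)$-diagnosable.

i) For each rational $\rho'\in[0,\rho]$, the problem of $(\rho',\mathcal F)$-diagnosability is $\Sigma^0_2$-complete. Every set containing all good instances and no bad instance is $\Sigma^0_2$-hard.

ii) No algorithm produces an infinite sequence of verdicts that is eventually "yes" on every good instance and eventually "no" on every bad one.

iii) No computable function of $U$ bounds the least delay on all good instances.

*Proof.* (Proof of i).) For given $\Delta$ and $t$, the condition of Proposition 1 involves finitely many rational trajectories and is decidable. Diagnosability has the form $\exists\Delta\,\forall t$, so it is in $\Sigma^0_2$.

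For hardness, take a queue machine, let $W$ be the set it accepts, and choose $K=2^d>g$. The matrix is $A_1(1/2,1/4)$, and we build a program for it.

The program guesses a word of $\mathcal L$ from right to left, which is possible because reversal preserves regularity. It produces one letter every $d$ steps, adding $\alpha_k$ to $\xi$ and $\beta_k$ to $\zeta$. When it produces the letter of index $0$,
$$
\xi=\sum_k\alpha_kK^{-k},\qquad \zeta=\sum_k\beta_kK^{-2k}.
$$
At that step it tests $\xi=\zeta$. Finite base-$K$ expansions are unique, so the test succeeds exactly when the word is balanced. If its parameter is $N$, the common value $\omega$ satisfies
$$
K^{-2N}\le\omega<2K^{-2N}. \tag{3}
$$

The program then enters its first marked vertex, which adds $1$ to $\zeta$. From there it passes to a vertex with a loop, zero increment, and the guard $\xi\le\zeta$. After $j\ge1$ steps at this last vertex,
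$$
\xi=2^{-j-1}\omega,\qquad \zeta=4^{-j}(1+\omega/4).
$$
The guard holds exactly when $2^j\le2/\omega+1/2$. By (3), the largest such $j$ is $2dN$ or $2dN+1$.

By Proposition 3, $\theta(G)=-1$ if $W$ is empty, and otherwise
$$
2d\sup W\le\theta(G)\le2d\sup W+1. \tag{4}
$$
Proposition 2 now gives a good instance if $W$ is finite and a bad one if $W$ is infinite. Apply (K1) and (K2).

(Proof of ii).) Composing such an algorithm with this reduction would decide finiteness of $W$ in the limit, contrary to (K2).

(Proof of iii).) Given a Turing machine, let $W$ consist of its halting time on the empty tape, with $W=\varnothing$ if it does not halt. The instance is good in both cases. By (4), a computable bound on its delay would bound the halting time, and so decide halting. ∎

**Remark 2.** Statement ii) rules out every effective scheme that refines a symbolic model and converges to the correct answer, however slowly. By i), neither good nor bad instances admit a sound and complete system of finite, algorithmically checkable certificates.

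### C. The role of the poles

The resonance $\nu=\lambda^2$ is not needed if more outputs are allowed.

**Proposition 4.** Fix any rationals $0<\nu<\lambda<1$. For programs for $A_6(\lambda,\nu)$, it is undecidable whether $\theta(G)=\infty$, even under the promise that $\theta(G)\in\{-1,\infty\}$.

*Proof.* We use the six blocks, numbered $0,\dots,5$, as timers. To *anchor* a timer is to add $1$ to its $\xi$, and to *start* it is to add $1$ to its $\zeta$. From its start, the timer carries the guard $\xi\le\zeta$. At a nondeterministically chosen later step it *rings*, carrying the guard $\xi\ge\zeta$ instead. It receives no increment after its start until it has rung. The step after the ring is its *expiry*.

Let $a\le s$ be the times of the last anchor and the last start. Until the ring,
$$
\xi(t)=c_1\lambda^{t-a},\qquad \zeta(t)=c_2\nu^{t-s},\qquad c_1,c_2\in[1,1/(1-\lambda)].
$$
Put $\gamma=\log\nu/\log(\nu/\lambda)>1$. The increasing ratio $\xi/\zeta$ equals $1$ at a real time within a constant of $a+\gamma(s-a)$. So there is $C=C(\lambda,\nu)$ such that every possible expiry time $t$ satisfies
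$$
|t-a-\gamma(s-a)|\le C, \tag{5}
$$
and ringing is possible whenever $s-a$ exceeds a fixed constant.

The program anchors timers $0,\dots,4$ once, simultaneously, and waits an arbitrary time. It then begins round $0$ by starting timer $0$. It starts timers $1,3$ after $D$ further steps, and timers $2,4$ after $D'$ steps from the beginning of the round. The constants $D,D'$ are fixed below.

Each later round begins at the expiry of timer $0$. At that step timer $0$ is restarted and timer $5$ is anchored. Each of the timers $1,\dots,4$ is restarted at its own expiry, except for at most one *selected* timer. At the expiry of the selected timer, timer $5$ is started, and the selected timer is restarted at the expiry of timer $5$.

The finite control enforces the order of these events. Timers $1,\dots,4$ may ring only after the new round has begun. Timer $0$ may ring only after all four have been started in the current round.

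Let $\phi_i(k)$ be the time from the beginning of round $k$ to the start of timer $i$ in that round. By (5), $\phi_i(k+1)$ is within $(2\gamma+1)C$ of $\gamma\phi_i(k)$, or of $\gamma^2\phi_i(k)$ if $i$ is selected. Let $s_i(k)$ count the selections of $i$ up to round $k$. Summing the errors gives
$$
\big|\gamma^{-k-s_i(k)}\phi_i(k)-\phi_i(0)\big|\le R:=\frac{(2\gamma+1)C}{\gamma-1}. \tag{6}
$$
Choose large integers $D,D'$ with $D+R<D'-R$ and $D'+R<\gamma(D-R)$. As long as $s_1\ge s_2$, (6) shows that $\phi_1<\phi_2$ exactly when $s_1=s_2$. The same holds for timers $3,4$.

Thus $s_1-s_2$ and $s_3-s_4$ are counters. Selections increment or decrement them, and the order of the starts tests them for zero. The program executes one instruction of a two-counter machine per round. On halting, it enters a marked vertex with a loop and no guards. By (6), a run reaches this vertex only if the machine halts.

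Conversely, suppose the machine halts after $h$ instructions. All required offsets are at most $\gamma^{2h}(D'+R)$, independently of the initial wait. A sufficiently long wait makes every round longer than this and lets timers $0,\dots,4$ ring. Since $D$ is large, timers $1,\dots,4$ ring after the round begins, and timer $5$ can ring whenever it is used. So the required run exists. Apply (K3). ∎

A repeated pole also suffices, for a different reason: a Jordan block can verify the digits of the elapsed time.

**Proposition 5.** The conclusion of Proposition 4 also holds for $A_2(1/k,1/k)$, for every integer $k\ge2$.

*Proof.* Put $\lambda=1/k$, group the steps into *periods* of length $d$, and let $K=k^d$. To *launch* block $j$ is to add $\lambda/(cd)$ to $v_{p+j}$. After $J$ periods, this contributes $JK^{-J}$ to $v_j$.

If the program subtracts a digit $\alpha_i\in[0;K-1]$ from $v_j$ exactly $i$ periods after the launch, then after $J$ periods
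$$
v_j=K^{-J}\Big(J-\sum_{i=0}^J\alpha_iK^i\Big).
$$
A zero test therefore verifies that this *track* of digits spells $J$ in base $K$, least significant digit first.

Launch block $1$ at period $0$ and block $2$ at a guessed period $s\ge1$. Test both at a guessed period $J$. The tracks must spell $J$ and $J-s$. Require the digit of track $1$ at period $s$ to be $1$. Since $s<K^s$, the numbers $J$ and $J-s$ then have the same digits of index greater than $s$. Hence track $2$ repeats that part of track $1$ with delay $s$.

Given a Turing machine, take $K$ large enough that digits other than $0,1$ encode its configurations and two separators $\triangleright,\#$. The finite control checks three conditions.

- After period $s$, track $1$ reads $\triangleright C_0\#C_1\#\cdots\#C_h\#0\cdots0$, with $h\ge1$. Here $C_0$ is the initial configuration on a blank tape, padded with blanks, and $C_h$ is halting.
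- Track $2$ contains exactly one $\triangleright$, simultaneous with the first $\#$ of this word.
- For $i\ge1$, the word $C_i$ is the successor of the configuration shown simultaneously on track $2$, and their separators are aligned.

If both zero tests succeed, the program enters a marked vertex with a loop and no guards.

In a successful run, the unique $\triangleright$ of track $2$ is the delayed copy of the one at period $s+1$ on track $1$. Therefore $|C_0|=s-1$, and by induction each $C_i$ is simultaneous with the copy of $C_{i-1}$. So the machine halts.

Conversely, pad a halting computation to a common width $s-1$. Let $Z$ have digits $0^s1\triangleright C_0\#\cdots\#C_h\#$, least significant first, and take $J=Z+s$. Adding $s$ changes only digits of index below $s$. Both tracks fit in the available periods, because $Z$ has at most $Z$ digits. All checks succeed. ∎

**Theorem 2.** Let $\pi$ be a nonconstant monic polynomial with all roots in $\{0\}\cup\{1/k:k\ge2\text{ an integer}\}$. Consider instances of any dimension with rational data, $\pi(A)=0$, finite $U$ and $\mathcal X_0$, and a closed polyhedron $\mathcal F$.

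i) If $\pi$ has at most one nonzero root, counted with multiplicity, then $(\rho,\mathcal F)$-diagnosability is decidable.

ii) Otherwise it is undecidable, already for a fixed $A$ of order at most $12$. This remains true, for every sufficiently large fixed rational $\rho$, under the promise that the system is either $(0,\mathcal F)$-diagnosable or not $(\rho,\mathcal F)$-diagnosable.

*Proof.* (Proof of i).) There are $r\ge0$ and $k\ge2$ with $kA^{r+1}=A^r$. Represent a trajectory by the word $b_0b_1\cdots b_T$, where $b_0=x(0)$ and $b_i=Bu(i-1)$. For a rational linear form $f$,
$$
f(x(t))=\sum_{0\le i<r}f(A^ib_{t-i})+\sum_{i\ge r}k^{r-i}f(A^rb_{t-i}),
$$
where terms with negative indices are zero.

An inequality $f(x(t))\ge\tau$ can be checked by a finite automaton reading backwards from $t$, using the standard remainder argument (see [21]). After $r$ letters, and after clearing a fixed denominator, the inequality becomes $\sum_{i\ge0}k^{-i}c_i\ge\tau'$. Here $\tau'$ is one of finitely many integers, and the $c_i$ are integers with $|c_i|\le C$. On reading $c_i$, the automaton replaces $\tau'$ by $k(\tau'-c_i)$. The answer is settled once $|\tau'|>2C$. Otherwise it is given by $0\ge\tau'$ at the end of the word.

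Reachable states have a computable bound, so only finitely many cells matter. These cells, $\mathcal F$ and $\mathcal B_\rho(\mathcal F)$ are effective Boolean combinations of rational half-spaces. Membership of $x(t)$ in each of them is thus MSO-definable. A second trajectory can be quantified by set variables.

Let $\varphi(N)$ say the following. If the word represents a trajectory that first visits $\mathcal F$ at $t$, then either $T-t\le N$, or there is $s\in[1;T]$ with $s-t\le N$ such that every trajectory indistinguishable on $[0;s]$ visits $\mathcal B_\rho(\mathcal F)$ at some $s'\le s$ with $s-s'\le N$.

Each bound by $N$ is a cardinality bound on an interval, and occurs positively. Since trajectories can always be extended, Proposition 1 shows that $\varphi(N)$ holds on all words exactly when $N$ is an admissible delay. Apply (K5).

(Proof of ii).) The polynomial $\pi$ has a factor $(z-\lambda)(z-\nu)$ with $0<\nu\le\lambda$, and this factor annihilates $A_p(\lambda,\nu)$. Combine Proposition 2 with Proposition 4 if $\nu<\lambda$, and with Proposition 5 if $\nu=\lambda$. ∎

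### D. Convex input sets

So far the inputs were discrete and the plant had infinite memory. We now remove both features, at the price of fixing the accuracy exactly. The quantizer will impose integrality constraints on real inputs.

**Proposition 6.** Given $k$ and rational linear forms $L_1,\dots,L_h$ on $\mathbb R^k\times\mathbb R^k$, it is undecidable whether some infinite sequence $w(t)\in[0,2]^k$ satisfies
$$
w_1(t)=1,\qquad L_i(w(t),w(t+1))\in\mathbb Z\qquad\text{for all } i,t. \tag{7}
$$

*Proof.* A linear equation $L=0$ can be expressed as $L/N\in\mathbb Z$, with $N$ larger than the maximum of $|L|$ on the box.

Take a Turing machine with numbered states and alphabet $[0;g-1]$, $g\ge2$. The maps $\psi_a(r)=(2a+r)/(2g-1)$ send $[0,1]$ to disjoint subintervals of $[0,1]$. Decode $\psi_a(r)$, for $r\in[0,1]$, as the symbol $a$ followed by the decoding of $r$. Decode every other number as an infinite blank word. Every infinite word is the decoding of some number in $[0,1]$.

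For each triple $\tau=(q,b,a)$ of state, left neighbor and scanned symbol that allows a move, introduce coordinates $\epsilon_\tau,l_\tau,r_\tau,l'_\tau,r'_\tau$ of $w$. Impose
$$
\epsilon_\tau\in\mathbb Z,\qquad \sum_\tau\epsilon_\tau=w_1,\qquad l_\tau+l'_\tau=r_\tau+r'_\tau=\epsilon_\tau.
$$
Exactly one $\epsilon_\tau$ equals $1$. Its pair $(l,r)=(l_\tau,r_\tau)$ is arbitrary in $[0,1]^2$, and the coordinates of all other triples vanish.

The configuration before this move is $(q,\psi_b(l),\psi_a(r))$. If the machine writes $a'$ and enters $q'$, the configuration afterwards is $(q',\psi_{a'}\psi_b(l),r)$ for a right move, and $(q',l,\psi_b\psi_{a'}(r))$ for a left move. Multiplying constant terms by $\epsilon_\tau$ and summing over $\tau$ expresses these configurations as linear maps $\mathrm{Pre}(w)$ and $\mathrm{Post}(w)$.

Impose $\mathrm{Post}(w(t))=\mathrm{Pre}(w(t+1))$. Solutions decode to infinite computations, and every infinite computation gives a solution. Apply (K4). ∎

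**Theorem 3.** It is undecidable whether $\Sigma$ is $(1,\mathcal F)$-diagnosable, given rational $A,B$ of arbitrary dimension with $A^2=0$, when $U=[0,2]^m$, $\mathcal X_0=\{0\}$, $\eta=1/2$ and $\mathcal F=\{x_{p+1}\ge3/2\}$.

*Proof.* Take an instance of Proposition 6 and add the form $L_0(\bar w,w)=w_1$. The input is $u=(b,w)\in[0,2]^{1+k}$. The state consists of the output followed by the previous input $(\bar b,\bar w)$, so $x_{p+1}=\bar b$. With $g=2\bar b-b$, the coordinates of the next output are
$$
g,\qquad g\pm L_i(\bar w,w)\quad(i\in[0;h]),\qquad (g+w_1)/2. \tag{8}
$$
Then $A^2=0$. We show that $\Sigma$ fails to be $(1,\mathcal F)$-diagnosable exactly when (7) has a solution. Primes refer to a second trajectory.

Suppose a solution exists. Given $\Delta$, put $a=3^{-\Delta}/2$. In both trajectories use $w=0$ at times $0,1$, and the solution from time $2$ on. Choose
$$
b(0)=\tfrac{1+2a}4,\qquad b(1)=\tfrac{1+2a}2,\qquad b'(0)=b'(1)=0,
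$$
$$
b(t)=\tfrac32+3^{t-2}a,\qquad b'(t)=\tfrac12-3^{t-2}a\qquad(2\le t\le2+\Delta).
$$
The outputs produced by the inputs at time $0$ all lie in the cell of $0$. At times $1$ and $2$ we have $g=g'$, so the outputs coincide. Afterwards both $g$ and $g'$ lie in $]1/2,3/2[$, the $L_i$ are integers, and $w_1=1$. So the outputs (8) again share their cells.

The first trajectory enters $\mathcal F$ at time $3$. The second stays outside $\mathcal B_1(\mathcal F)=\{\bar b\ge1/2\}$ up to time $3+\Delta$. By Proposition 1, no delay is admissible.

Conversely, suppose no delay is admissible. For each $\Delta$, apply Proposition 1 with $s=t+\Delta$ and shift time. We obtain two input sequences on $[0;\Delta]$ with $b(0)\ge3/2$ and $b'(0)<1/2$, whose values (8) share cells at times $1,\dots,\Delta$.

If $b(j-1)\ge3/2$ and $b'(j-1)<1/2$, then $g(j)\ge1>g'(j)$. Their common cell must be $[1/2,3/2[$. This gives
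$$
b(j)-\tfrac32>2\big(b(j-1)-\tfrac32\big),\qquad \tfrac12-b'(j)\ge2\big(\tfrac12-b'(j-1)\big).
$$
By induction, both deviations are nonnegative and at least double at each step. They are at most $1/2$ at time $\Delta$, hence at most $2^{j-\Delta-1}$ at time $j$.

Let $\Delta\to\infty$ and extract a pointwise convergent subsequence of the pairs of inputs. In the limit $g\equiv3/2$ and $g'\equiv1/2$, and corresponding outputs lie in a common closed cell.

Write $L_i,L_i'$ for the values of a form on the two limit sequences. The outputs $g\pm L_i$ give $1\pm(L_i-L_i')\le1$, so $L_i=L_i'$. The numbers $3/2+L_i$ and $1/2+L_i$ are then the endpoints of one cell. Therefore $L_i\in\mathbb Z$.

In particular, $w_1=w_1'\in\{0,1,2\}$. If $w_1$ were even, the last outputs $3/4+w_1/2$ and $1/4+w_1/2$ would lie strictly on opposite sides of a cell boundary. So $w_1=1$, and the limit sequence solves (7) from time $1$ on. ∎

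## V. Conclusions

Incremental stability provides arbitrarily accurate symbolic models, but it does not make approximate diagnosability from quantized outputs decidable. With finite input sets, the obstruction appears for one second-order linear plant and survives an arbitrarily large gap in accuracy. For finite input and initial sets, polyhedral faulty sets, and poles in $\{0,1/2,1/3,\dots\}$, we determined which annihilating polynomials give a decidable problem.

The reductions use exact rational data and outputs on or near the boundaries of the cells. We claim nothing about perturbed plants or sensors, or about the distance-based observation models of [6], [7]. Theorem 3 has no gap in accuracy, and Theorem 2 does not cover a single pole such as $2/3$.

## References

[1] E. De Santis, G. Pola, M. D. Di Benedetto, "On approximate diagnosability of nonlinear systems," arXiv:1704.02138, 2017.

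[2] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Automatic Control* 40, 1995.

[3] S. Jiang, Z. Huang, V. Chandra, R. Kumar, "A polynomial algorithm for testing diagnosability of discrete-event systems," *IEEE Trans. Automatic Control* 46, 2001.

[4] J. Rintanen, "Diagnosers and diagnosability of succinct transition systems," *IJCAI*, 2007.

[5] C. Morvan, S. Pinchinat, "Diagnosability of pushdown systems," *Haifa Verification Conference*, 2009.

[6] G. Pola, E. De Santis, M. D. Di Benedetto, "Approximate diagnosis of metric systems," *IEEE Control Systems Letters* 2, 2018.

[7] B. Zhong, W. Dong, X. Yin, M. Zamani, "Verification of diagnosability for cyber-physical systems: a hybrid barrier certificate approach," arXiv:2408.06982, 2024.

[8] N. Dubbini, B. Piccoli, A. Bicchi, "Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs," arXiv:1103.4039, 2011.

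[9] D. Fan, D. C. Tarraf, "Output observability of systems over finite alphabets with linear internal dynamics," arXiv:1607.03193, 2016.

[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, "On the decidability of reachability in linear time-invariant systems," *HSCC*, 2019.

[11] U. Boker, G. Hefetz, "On the comparison of discounted-sum automata with multiple discount factors," *FoSSaCS*, 2023.

[12] R. M. Robinson, "Restricted set-theoretical definitions in arithmetic," *Proc. Amer. Math. Soc.* 9, 1958.

[13] R. Alur et al., "The algorithmic analysis of hybrid systems," *Theoretical Computer Science* 138, 1995.

[14] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theoretical Computer Science* 255, 2001.

[15] A. Bemporad, M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica* 35, 1999.

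[16] J. C. Shepherdson, H. E. Sturgis, "Computability of recursive functions," *J. ACM* 10, 1963.

[17] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[18] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[19] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic* 31, 1966.

[20] T. Colcombet, "Regular cost functions, Part I: logic and algebra over words," *Logical Methods in Computer Science* 9(3:3), 2013.

[21] U. Boker, T. A. Henzinger, J. Otop, "The target discounted-sum problem," *LICS*, 2015.
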